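# The limits of auto-parameter Hankel denoising for damped NMR signals in stationary noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The CHORD method of Qiu et al. denoises a nuclear magnetic resonance (NMR) signal by penalizing the nuclear norm of its Hankel matrix, with a parameter $\lambda\propto1/\sigma$ set from the noise level. We determine how far this method can be improved when the noise is stationary and only its level is known. Let $T$ be the maximum, and $J$ the mean square, of the sum of the $R$ unit-area Lorentzian line shapes. We assume that all lines are damped and that the $2N+1$ samples satisfy $N\ge20T$. No separation of the lines is required. The squared error is measured at confidence $3/4$, in the worst case over complex amplitudes and stationary noises of level $\sigma$. Up to absolute constants, it is $\sigma^2J$ for CHORD with $\lambda=c_0/\sigma$ and a small absolute constant $c_0$, $\sigma^2\min(J,N)$ for CHORD with the best $\lambda$ in hindsight, and $\sigma^2T$ for the best possible denoiser. We construct a linear prediction method that attains the last order knowing only $\sigma$. The possible gain is thus of order $J/T$, which is at most $R$, and at least $R/2$ for equally spaced lines of equal width. The order $\sigma^2J$ also holds for white Gaussian noise, whereas the other two lower bounds use colored Gaussian noise. Finally, the weighted Hankel matrix behind the parameter rule is bounded in probability, uniformly in $N$, for every stationary noise with a finite first moment.

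## I. Introduction

An NMR experiment records a sum of decaying oscillations together with noise. The Hankel matrix of the clean record has low rank, and the Cadzow [2] and random QR [3] methods exploit this fact. Both ask the user for a rank. Qiu et al. [1] avoid that choice with a convex program, CHORD, whose only parameter is computed from the noise level.

Their analysis concerns a weighted Hankel matrix $\mathbf Z$ formed from white Gaussian noise. They place its expected spectral norm between the orders $\sigma$ and $\sigma\sqrt{\log N}$, and calibrate the remaining constants by simulation. They do not bound the denoising error, and they leave the influence of the signal open.

The rule uses one number about the noise. It is therefore natural to ask what can be guaranteed from that number, either by CHORD or by any other method. The noise level says nothing about correlation, which filtering and interference can introduce.

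In this paper, we answer this question up to absolute constants for stationary noise and worst-case amplitudes, provided that the signal decays within the record. The answer holds separately for each set of line positions and widths. The error of the automatic rule is governed by the *mean square* of the summed line shapes, while the optimal error is governed by their *maximum*. In the worst case, retuning CHORD improves the order only as far as returning the raw data would. A different automatic method closes the gap.

Section II gives the model and the related results. Section III states the theorems, Section IV evaluates them on examples, and Section V discusses their scope. Section VI concludes. The proofs are in the Supplementary.

Finite vectors and matrices are bold and are indexed from $0$. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\|u\|_{[m]}^2=\sum_{k<m}|u_k|^2$. Inner products are linear in the first argument. The unit circle $\mathbb T$ carries the uniform probability measure $\mu$. The letters $C,C_0,C_1$ denote absolute constants, and $\asymp$ means equality up to absolute constant factors. Stationary always means strictly stationary and indexed by $\mathbb Z$.

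## II. Connection to prior work

We observe $\mathbf y=\mathbf x_0+\mathbf z\in\mathbb C^{2N+1}$, where $\mathbf x_0$ lies in

$$\mathcal S=\Big\{\Big(\sum_{r=1}^Ra_r\rho_r^k\Big)_{k=0}^{2N}:\ a_r\in\mathbb C\Big\}.$$

The poles $\rho_r$ are distinct and satisfy $|\rho_r|<1$. With $\mathcal R\mathbf x=(x_{i+j})_{i,j=0}^N$, CHORD returns

$$\hat{\mathbf x}_\lambda=\arg\min_{\mathbf x}\ \|\mathcal R\mathbf x\|_*+\frac\lambda2\|\mathbf y-\mathbf x\|_2^2.\tag{1}$$

The weighted Hankel matrix of the noise is

$$\mathbf Z=(z_{i+j}/w_{i+j})_{i,j=0}^N,\qquad w_k=\min(k+1,\,2N+1-k).$$

In [1], $1/\lambda$ is the distance between $\mathbb E\|\mathbf Z\|_2$ and the corresponding quantity for the denoising error. Both are fitted by multiples of $\sigma$, so the rule has the form $\lambda=c/\sigma$.

Let $\mathcal N_\sigma$ be the class of stationary noises with $\mathbb E|z_0|^2\le2\sigma^2$. It contains the white Gaussian noise of [1], whose real and imaginary parts have variance $\sigma^2$. All Gaussian noises below are circularly symmetric.

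For independent Gaussian noise, the logarithm in the bound of [1] can already be removed by applying a theorem of Nishry and Paquette [4, Thm. 1.7] to the two corners of $\mathbf Z$. For stationary noise with a moment of order $p>1$, one can use the ergodic form of the Carleson–Hunt theorem (cf. [5]). Theorem 1 reaches $p=1$.

The closest error bounds that we know assume white noise. Oymak and Hassibi [6] express the worst-case error of a proximal denoiser as a distance to a subdifferential. Shah et al. [7] and Sun et al. [8] analyze related penalties in system identification. Near-minimax denoisers are known for separated undamped lines [9] and for arbitrary linear recurrences [10]. These works do not treat an unknown noise spectrum, and they do not give matching bounds that are explicit in the poles.

Our proofs use spaces of rational functions with prescribed poles. Bernstein and Nikolskii inequalities for these spaces, and the use of squared reproducing kernels, are found in [11], [12]. Schatten-class embeddings are studied in [13]. Lemmas 2 and 3 belong to this tradition, and we prove them in the form needed here.

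## III. The limits of an automatic parameter

The signal enters all our bounds through the sum of its Lorentzian line shapes,

$$\Lambda(\zeta)=\sum_{r=1}^R\frac{1-|\rho_r|^2}{|1-\rho_r\zeta|^2},\qquad\zeta\in\mathbb T.$$

Define

$$T=\max_{\mathbb T}\Lambda,\qquad J=\int\Lambda^2d\mu=\sum_{r,s=1}^R\frac{1-|\rho_r\rho_s|^2}{|1-\rho_r\bar\rho_s|^2}.$$

Since $\int\Lambda\,d\mu=R$, we have $T,J\ge1$ and $J\le RT$. Lemma 2 gives $J\ge T/4$. It also shows that at most a fraction $T/m$ of the signal energy lies at times $k\ge m$. The condition $N\ge20T$ thus ensures that the signal decays within the record.

### A. The bound of $\|\mathbf Z\|_2$

**Theorem 1.** *For every stationary noise, every $N$ and every $t>0$,*

$$\mathbb P(\|\mathbf Z\|_2>t)\le\frac{C_1\mathbb E|z_0|}{t},\qquad\mathbb E\|\mathbf Z\|_2^2\le C\,\mathbb E|z_0|^2.\tag{2}$$

*Boundedness in probability fails without the first moment or without stationarity:*

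*(a) If the $z_k$ are i.i.d. with $\mathbb E|z_0|=\infty$, then $\|\mathbf Z\|_2\to\infty$ almost surely as $N\to\infty$.*

*(b) For every $N\ge1$ there are centered uncorrelated $z_k$ with $\mathbb E|z_k|^2=2\sigma^2$ for which always $\|\mathbf Z\|_2^2\ge\frac12\sigma^2\lfloor\log_2(N+1)\rfloor$.*

### B. The error of CHORD

**Theorem 2.** *Suppose $N\ge20T$.*

*(a) If $\lambda\|\mathbf Z\|_2\le1$, then $\|\hat{\mathbf x}_\lambda-\mathbf x_0\|_2\le8\sqrt J/\lambda$ for every $\mathbf x_0\in\mathcal S$.*

*(b) There is a unit vector $\mathbf v\in\mathcal S$, depending only on the poles and $N$, with the following property. If $\mathbf x_0=a\mathbf v$ with $a>0$, and $\operatorname{Re}\langle\mathbf z,\mathbf v\rangle\le0$, then for all $\lambda>0$,*

$$\|\hat{\mathbf x}_\lambda-\mathbf x_0\|_2\ge\min\Big(\frac a{60},\ \frac{\sqrt J}{3\lambda}\Big).$$

*(c) Let the noise be white Gaussian, and let $\lambda=c/\sigma$ for any $c>0$. With probability at least $1-\delta$, every $\mathbf x_0\in\mathcal S$ satisfies $\|\hat{\mathbf x}_\lambda-\mathbf x_0\|_2^2\le C_{c,\delta}\,\sigma^2J$, where $C_{c,\delta}$ depends only on $c$ and $\delta\in(0,1)$.*

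Parts (b) and (c) show that, in the noise model of [1], the automatic rule has squared error of order $\sigma^2J$ for the worst amplitudes.

### C. Two lower bounds

The first bound covers every way of selecting $\lambda$, including one that sees the true signal.

**Theorem 3.** *Suppose $N\ge20T$. There are a signal $\mathbf x_0\in\mathcal S$ and a Gaussian first-order autoregressive noise in $\mathcal N_\sigma$ such that*

$$\mathbb P\Big(\inf_{\lambda>0}\|\hat{\mathbf x}_\lambda-\mathbf x_0\|_2^2\ge\frac{\sigma^2\min(J,N)}{36}\Big)\ge0.3.$$

The second covers every denoiser, including one that knows the poles and the law of the noise.

**Theorem 4.** *Suppose $N\ge20T$. There is a Gaussian noise in $\mathcal N_\sigma$ such that every estimator $\hat{\mathbf x}(\mathbf y)$ satisfies*

$$\sup_{\mathbf x_0\in\mathcal S}\mathbb P\Big(\|\hat{\mathbf x}-\mathbf x_0\|_2^2\ge\frac{\sigma^2T}{36}\Big)\ge0.3.$$

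The noise in Theorem 4 is built so that its autocovariance sequence is itself a signal in $\mathcal S$.

### D. An automatic method that attains the lower bound

Forward linear prediction is a standard tool in NMR [14]. We add a gain constraint and a rule for the order. Let $\Phi_M$ be the compact convex set of polynomials $\varphi(\zeta)=\sum_{l=1}^M\varphi_l\zeta^l$ with $\max_{\mathbb T}|\varphi|\le1/2$. Fix $s>0$. For each power of two $M\le N$, perform the following steps.

1. Find $\hat\varphi\in\Phi_M$ minimizing $\sum_{k=M}^{2M-1}\big|y_k-\sum_l\varphi_ly_{k-l}\big|^2$.
2. Put $x^{(M)}_k=y_k$ for $k<M$, and $x^{(M)}_k=\sum_l\hat\varphi_lx^{(M)}_{k-l}$ for $k\ge M$.
3. Accept $M$ if $\|y-x^{(M)}\|_{[m]}\le52s\sqrt m$ for all $1\le m\le2N+1$.

The output $\hat{\mathbf x}_{\rm LP}$ consists of the first $2N+1$ terms of $x^{(M)}$ for the smallest accepted $M$. If no $M$ is accepted, the output is $\mathbf y$. The method solves $O(\log N)$ convex programs and uses neither $R$ nor the poles.

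**Theorem 5.** *Suppose $N\ge20T$ and $\mathbf x_0\in\mathcal S$. If $\|z\|_{[m]}\le s\sqrt m$ for all $1\le m\le2N+1$, then*

$$\|\hat{\mathbf x}_{\rm LP}-\mathbf x_0\|_2^2\le Cs^2T.$$

*With $s^2=2\sigma^2/\delta$, the hypothesis holds with probability at least $1-\delta$ for every noise in $\mathcal N_\sigma$.*

Define the *risk* of a method as the infimum of the numbers $t$ such that, for every $\mathbf x_0\in\mathcal S$ and every noise in $\mathcal N_\sigma$, its squared error exceeds $t$ with probability at most $1/4$.

**Corollary.** *Put $c_0=1/(4\sqrt2C_1)$. For every set of poles with $N\ge20T$, the risks are as follows.*

| Method | Risk |
|---|---|
| CHORD with $\lambda=c_0/\sigma$ | $\asymp\sigma^2J$ |
| CHORD with the best $\lambda$ in hindsight | $\asymp\sigma^2\min(J,N)$ |
| The best estimator that knows the poles | $\asymp\sigma^2T$ |
| $\hat{\mathbf x}_{\rm LP}$ with $s^2=8\sigma^2$ | $\asymp\sigma^2T$ |

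*Proof.* For the first row, (2) gives $\lambda\|\mathbf Z\|_2\le1$ with probability at least $3/4$, so Theorem 2(a) applies. Theorem 2(b), with white noise and $a=20\sqrt J/\lambda$, gives the lower bound. The second row follows from the first row, Theorem 3, and the limit $\hat{\mathbf x}_\lambda\to\mathbf y$ as $\lambda\to\infty$, with Markov's inequality for $\|\mathbf z\|_2^2$. The last two rows follow from Theorems 4 and 5. ∎

## IV. Examples

### A. Equally spaced lines

Let $\rho_r=\rho e^{2\pi\mathrm ir/R}$ with $0<\rho<1$, and put $b=\rho^R$. Then $\Lambda(\zeta)=R(1-b^2)/|1-b\zeta^R|^2$, so

$$T=R\,\frac{1+b}{1-b},\qquad J=R^2\,\frac{1+b^2}{1-b^2},\qquad\frac JT=R\,\frac{1+b^2}{(1+b)^2}\ge\frac R2.$$

For $N\ge\max(J,20T)$, the risk of CHORD exceeds the optimum by a factor of order at least $R$, however $\lambda$ is chosen.

For $N=\lceil20T\rceil$ and white noise, the raw data have squared error of order $\sigma^2T$. By Theorem 2(b), the rule $\lambda=c/\sigma$ has squared error at least $\sigma^2RT/(18c^2)$, with probability at least $1/2$, on some signal. For fixed $c$ and many lines, it then increases the error by a factor proportional to $R$.

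### B. A cluster and a dominant line

If all poles approach one point $\rho\in(0,1)$, then in the limit $T\asymp R/(1-\rho)$ and $J\asymp R^2/(1-\rho)$. The bounds stay finite as lines merge, and their ratio is again of order $R$.

If one pole approaches $\mathbb T$ while the others stay fixed, then $J/T\to1/2$. With one line much narrower than the rest, and $N\ge20T$, the rule $\lambda=c_0/\sigma$ has optimal risk up to an absolute constant.

## V. Discussions

### A. The role of the noise class

Theorems 3 and 4 use colored noise. If the noise is known to be white, a squared error of order $\sigma^2R$ times logarithms is achievable [10], and this can be much smaller than $\sigma^2T$. We make no claim about the best $\lambda$ in that case.

The constant $c_0$ in the corollary is not the constant fitted in [1]. Some smallness is necessary over $\mathcal N_\sigma$: the second case in the proof of Theorem 3, with $L=N$, shows that every $\lambda\ge2/\sigma$ has risk at least $\sigma^2N/36$.

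### B. Amplitudes and constants

The lower bounds concern the worst complex amplitudes for the given poles, and particular signals may be easier. The constant in Theorem 5 is large, and the method has not been tested numerically. Its purpose is to show that the order in Theorem 4 is attained by an explicit automatic procedure.

## VI. Conclusion

For damped signals with $N\ge20T$, in stationary noise of which only the level is known, the risk of CHORD with $\lambda=c_0/\sigma$ can be reduced by a factor of order $J/T$ and no more. When $J\le N$, changing $\lambda$ gains only a constant, while constrained linear prediction obtains the whole factor. Signals that are cut off before they decay, and multidimensional signals, are not covered by these results.

# Supplementary

For a sequence $a=(a_k)_{k\ge0}$, let $\Gamma(a)=(a_{i+j})_{i,j\ge0}$ be its infinite Hankel matrix.

## S-I. The proof of Theorem 1

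We use C. Fefferman's criterion [15], [16]: if all $a_k\ge0$, then

$$\|\Gamma(a)\|_2\le Ca_0+C\sup_{m\ge1}\Big[\sum_{j\ge1}\Big(\sum_{k=jm}^{(j+1)m-1}a_k\Big)^2\Big]^{1/2}.\tag{3}$$

For a finitely supported $f:\mathbb Z\to[0,\infty)$, let $\mathcal Mf(n)=\|\Gamma(a)\|_2$ with $a_k=f(n+k)/(k+1)$.

**Lemma 1.** *For all $t>0$, $\ \#\{n:\mathcal Mf(n)>C_0t\}\le5\|f\|_1/t$.*

*Proof.* By scaling, take $t=1$. We use the Calderón–Zygmund decomposition. Let $I$ range over the maximal dyadic intervals of integers on which the average of $f$ exceeds $1$, and write $f(A)=\sum_{n\in A}f(n)$. These intervals are disjoint, $f\le1$ outside them, $f(I)\le2|I|$, and $\sum|I|\le\|f\|_1$.

Let $3I$ be the concentric triple of $I$. For $n\notin\bigcup3I$, put

$$D(n)=\sum_I\frac{|I|^2}{\operatorname{dist}(n,I)^2}.$$

The sum of $D(n)$ over these $n$ is at most $2\sum|I|$. Hence all but $5\|f\|_1$ integers $n$ lie outside $\bigcup3I$ and satisfy $D(n)\le1$. Fix such an $n$. Then $a_0\le1$.

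Fix $m$, and let $Q_j=n+[jm,(j+1)m)$. Write $f=f'+f''$, where $f''$ is the restriction of $f$ to the intervals with $|I|>m$. The shorter intervals that meet $Q_j$ have total length at most $3m$, so $f'(Q_j)\le7m$. Thus $f'$ contributes at most $7/j$ to the $j$th inner sum in (3).

Each $Q_j$ meets at most two of the longer intervals. The squares of the contributions of $f''$ therefore sum to at most

$$2\sum_I\sum_j\frac{f(I\cap Q_j)^2}{\operatorname{dist}(n,I)^2}\le2\sum_I\frac{f(I)^2}{\operatorname{dist}(n,I)^2}\le8.$$

Both estimates are uniform in $m$, so (3) gives $\mathcal Mf(n)\le C_0$. ∎

*Proof of (2).* Entrywise,

$$|Z_{ij}|\le\frac{|z_{i+j}|}{i+j+1}+\frac{|z_{i+j}|}{2N+1-i-j}.\tag{4}$$

Call the first matrix on the right $\mathbf Z^+$. After reversing its rows and columns, the second is the matrix $\mathbf Z^+$ of the stationary sequence $(z_{2N-k})_k$. It suffices to bound $\mathbf Z^+$.

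Following Calderón's transference argument [17], apply Lemma 1 to $f=|z|1_{[0,L+2N)}$. For $0\le n<L$, the value $\mathcal Mf(n)$ dominates the norm of the matrix $\mathbf Z^+$ formed from the noise shifted by $n$. Taking expectations gives

$$L\,\mathbb P(\|\mathbf Z^+\|_2>C_0t)\le5(L+2N)\,\mathbb E|z_0|/t.$$

Letting $L\to\infty$ proves the first inequality in (2).

If all $|z_k|\le t$, then (4) and Hilbert's inequality give $\|\mathbf Z\|_2\le2\pi t$. Splitting the noise at level $t$ into two stationary sequences, we obtain

$$\mathbb P\big(\|\mathbf Z\|_2>(2\pi+1)t\big)\le C_1\,\mathbb E\big[|z_0|1_{|z_0|>t}\big]/t.$$

Multiplying by $2t$ and integrating over $t>0$ proves the second inequality.

*Proof of (a).* We have $\|\mathbf Z\|_2\ge\max_{k\le N}|z_k|/(k+1)$. This tends to infinity by the second Borel–Cantelli lemma.

*Proof of (b).* Let $\ell=\lfloor\log_2(N+1)\rfloor$, and let $I_p=\{k:2^p\le k+1<2^{p+1}\}$ for $0\le p<\ell$. Choose $p$ and $\omega\in\mathbb T$ uniformly and independently. Set $b_k=\sqrt\ell$ on the chosen block, $b_k=0$ on the other blocks, and $b_k=1$ elsewhere. The variables $z_k=\sqrt2\sigma b_k\omega^{k+1}$ are centered and uncorrelated, with $\mathbb E|z_k|^2=2\sigma^2$.

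Diagonal unitary factors remove $\omega$ from $\mathbf Z$. Testing the resulting nonnegative matrix on the indicator of the first $2^{p+1}-1$ indices gives

$$\|\mathbf Z\|_2\ge\sigma\sqrt{2\ell}\,\frac{2^p}{2^{p+1}-1}\ge\sigma\sqrt{\ell/2}.\qquad∎$$

## S-II. The proof of Theorem 2

Identify a sequence $f\in\ell^2$ with the function $\sum f_k\zeta^k$ in the Hardy space $H^2$. Let $K$ be the span of the infinite sequences $(\rho_r^k)_{k\ge0}$. It is invariant under the backward shift. Put

$$Q(\zeta)=\prod_r(1-\rho_r\zeta),\qquad B(\zeta)=\prod_r\frac{\zeta-\bar\rho_r}{1-\rho_r\zeta}.$$

We use the following standard facts (see [12]). First,

$$K=\{p/Q:\deg p<R\}=H^2\ominus BH^2.$$

Second, $B(e^{\mathrm i\theta})=e^{\mathrm i\beta(\theta)}$ with $\beta'(\theta)=\Lambda(e^{\mathrm i\theta})$. Third, the reproducing kernel of $K$ at $\xi\in\mathbb T$ is

$$\kappa_\xi(\zeta)=\frac{1-\overline{B(\xi)}B(\zeta)}{1-\bar\xi\zeta},\qquad\|\kappa_\xi\|_2^2=\Lambda(\xi).$$

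Consequently $|\kappa_\xi(\zeta)|^2\le\Lambda(\xi)\Lambda(\zeta)$ on $\mathbb T$, and the squared moduli of the elements of any orthonormal basis of $K$ sum to $\Lambda$. Write $e_\xi=\kappa_\xi/\sqrt{\Lambda(\xi)}$. Let $P_K$ be the orthogonal projection onto $K$, and let $E:\mathbb C^R\to\ell^2$ be an isometry with range $K$.

**Lemma 2.** *(a) For $f\in K$ and $m\ge1$, $\ \sum_{k\ge m}|f_k|^2\le(T/m)\|f\|_2^2$.*

*(b) For $\xi\in\mathbb T$, $\ J\ge\int|e_\xi|^4d\mu\ge\|P_Ke_\xi^2\|_2^2\ge\Lambda(\xi)/4$.*

*Proof.* (a) Since $f\perp BH^2$, the function $\bar Bf$ has only negative frequencies. With $D=-\mathrm i\,d/d\theta$,

$$0\ge\langle D(\bar Bf),\bar Bf\rangle=\sum_kk|f_k|^2-\int\Lambda|f|^2d\mu.$$

Thus $\sum k|f_k|^2\le T\|f\|_2^2$, which gives the claim.

(b) The first inequality follows from $|e_\xi|^2\le\Lambda$, and the second is immediate. For the third, rotate the variable and multiply $B$ by a unimodular constant so that $\xi=1$ and $B(1)=1$. Put $\ell=\Lambda(1)=B'(1)$ and $\kappa=(1-B)/(1-\zeta)$. Then

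$$\kappa^2=\frac{1-B\cdot(1+\ell(1-\zeta))}{(1-\zeta)^2}+B\cdot\frac{B-1-\ell(\zeta-1)}{(1-\zeta)^2}.$$

Both numerators vanish to second order at $1$. The first term has the form $p/Q$ with $\deg p<R$, and the second lies in $BH^2$. The first term is therefore $P_K\kappa^2$, and evaluation at $1$ gives

$$\langle P_K\kappa^2,\kappa\rangle=\ell^2-B''(1)/2.$$

Differentiating $B(e^{\mathrm i\theta})=e^{\mathrm i\beta(\theta)}$ twice gives $\operatorname{Re}B''(1)=\ell^2-\ell$. Hence $|\langle P_K\kappa^2,\kappa\rangle|\ge\ell^2/2$, and $\|P_Ke_1^2\|_2\ge\sqrt\ell/2$. ∎

The next lemma identifies $\sqrt J$ as the constant relating the Hankel nuclear norm to the Euclidean norm on $K$.

**Lemma 3.** *(a) Every finitely supported $h$ satisfies $\|E^*\Gamma(h)\|_*\le2\sqrt J\,\|h\|_2$.*

*(b) Some nonzero $f\in K$ satisfies $\|\Gamma(f)\|_*\ge\frac12\sqrt J\,\|f\|_2$.*

*Proof.* (a) The $i$th entry of $\Gamma(h)^*f$ is the Fourier coefficient of $\bar hf$ at $-i$. It therefore suffices to bound the nuclear norm of the map $f\mapsto\bar hf$ from $K$ to $L^2(\mu)$.

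Let $f\in K$ and $\zeta\in\mathbb T$. The product $f\kappa_\zeta$ has the form $p/Q^2$ with $\deg p<2R$, so it belongs to $H^2\ominus B^2H^2$. The reproducing kernel of that space at $\zeta$ is $\kappa_\zeta\cdot(1+\overline{B(\zeta)}B)$. Evaluating $f\kappa_\zeta$ at $\zeta$ gives

$$f(\zeta)=\int G(\zeta,\xi)f(\xi)\,d\mu(\xi),\qquad G(\zeta,\xi)=\frac{|\kappa_\zeta(\xi)|^2\big(1+B(\zeta)\overline{B(\xi)}\big)}{\Lambda(\zeta)}.$$

Thus $f\mapsto\bar hf$ is the composition of two maps. The first is $f\mapsto\sqrt\Lambda f$, whose squared Hilbert–Schmidt norm on $K$ is $\int\Lambda^2d\mu=J$. The second is the integral operator with kernel $\overline{h(\zeta)}G(\zeta,\xi)/\sqrt{\Lambda(\xi)}$. For each $\zeta$,

$$\int\frac{|G(\zeta,\xi)|^2}{\Lambda(\xi)}d\mu(\xi)\le4\int\frac{|\kappa_\zeta(\xi)|^4}{\Lambda(\zeta)^2\Lambda(\xi)}d\mu(\xi)\le4\int\frac{|\kappa_\zeta(\xi)|^2}{\Lambda(\zeta)}d\mu(\xi)=4.$$

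The second map therefore has Hilbert–Schmidt norm at most $2\|h\|_2$. The nuclear norm of the composition is at most the product of the two Hilbert–Schmidt norms.

(b) For $\alpha\in\mathbb T$, the equation $B(\xi)=\alpha$ has $R$ solutions on $\mathbb T$. By the kernel formula, the corresponding $e_\xi$ are orthonormal. They form Clark's basis [18]. A change of variables gives

$$\int\sum_{B(\xi)=\alpha}\Lambda(\xi)\,d\mu(\alpha)=\int\Lambda^2d\mu=J.$$

Fix an $\alpha$ for which the sum is at least $J$. By averaging over independent signs and using Lemma 2(b), we find $\varepsilon_\xi=\pm1$ such that $f=P_K\sum_\xi\varepsilon_\xi e_\xi^2$ satisfies

$$\|f\|_2^2\ge\sum_\xi\|P_Ke_\xi^2\|_2^2\ge J/4.$$

View each $e_\xi$ as a column of coefficients. The matrix $W=\sum_\xi\varepsilon_\xi e_\xi e_\xi^\top$ has spectral norm $1$, and its anti-diagonal sums are the coefficients of $\sum_\xi\varepsilon_\xi e_\xi^2$. Therefore

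$$\|\Gamma(f)\|_*\ge|\langle W,\Gamma(f)\rangle|=\|f\|_2^2\ge\tfrac12\sqrt J\,\|f\|_2.\qquad∎$$

We now pass to finite matrices. Write $F(\mathbf x)=\|\mathcal R\mathbf x\|_*$.

**Lemma 4.** *Suppose $N\ge20T$. For all $\mathbf x\in\mathcal S$ and $\mathbf h\in\mathbb C^{2N+1}$,*

$$F(\mathbf x+\mathbf h)\ge F(\mathbf x)+F(\mathbf h)-8\sqrt J\,\|\mathbf h\|_2.\tag{5}$$

*Moreover, some unit vector $\mathbf v\in\mathcal S$ satisfies $F(\mathbf v)\ge\frac{19}{40}\sqrt J$.*

*Proof.* Let $\Pi$ keep the first $N+1$ terms of a sequence, and let $S$ delete them and shift the rest back. Then $\Pi^*\Pi=I-S^*S$. Put $\mathbf V=\Pi E$. By shift invariance and Lemma 2(a),

$$SE=E\mathbf A\ \text{ with }\ \|\mathbf A\|_2^2\le\tfrac1{20},\qquad\mathbf V^*\mathbf V\succeq\tfrac{19}{20}\mathbf I.$$

Let $\mathbf P$ be the orthogonal projection onto the range of $\mathbf V$. Extend $\mathbf h$ by zeros to a sequence $h$, and put $\mathbf H=\mathcal R\mathbf h=\Pi\Gamma(h)\Pi^*$. Since $S\Gamma(h)=\Gamma(Sh)$,

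$$\mathbf V^*\mathbf H=\big(E^*\Gamma(h)-\mathbf A^*E^*\Gamma(Sh)\big)\Pi^*.$$

Lemma 3(a) now yields

$$\|\mathbf{PH}\|_*\le\sqrt{\tfrac{20}{19}}\Big(1+\tfrac1{\sqrt{20}}\Big)2\sqrt J\,\|\mathbf h\|_2\le\tfrac83\sqrt J\,\|\mathbf h\|_2.\tag{6}$$

For $f\in K$, the Vandermonde decomposition gives $\Gamma(f)=E\mathbf GE^\top$ with an $R\times R$ matrix $\mathbf G$. If $\mathbf x$ consists of the first $2N+1$ terms of $f$, then $\mathbf X=\mathcal R\mathbf x=\mathbf{VGV}^\top$. In particular, $\mathbf X=\mathbf{PXP}^\top$.

We use the usual block decomposition for the nuclear norm (cf. [19]). Put $\mathbf H_\perp=(\mathbf I-\mathbf P)\mathbf H(\mathbf I-\mathbf P^\top)$. Deleting off-diagonal blocks does not increase the nuclear norm, so

$$\|\mathbf X+\mathbf H\|_*\ge\|\mathbf X+\mathbf{PHP}^\top\|_*+\|\mathbf H_\perp\|_*\ge\|\mathbf X\|_*-\|\mathbf{PH}\|_*+\|\mathbf H_\perp\|_*.$$

Since $\mathbf H=\mathbf H^\top$, we also have $\|\mathbf H_\perp\|_*\ge\|\mathbf H\|_*-2\|\mathbf{PH}\|_*$. Together with (6), this proves (5).

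Finally, $\|\mathbf{VGV}^\top\|_*\ge\frac{19}{20}\|\mathbf G\|_*=\frac{19}{20}\|\Gamma(f)\|_*$ and $\|\mathbf x\|_2\le\|f\|_2$. Take $f$ from Lemma 3(b), and set $\mathbf v=\mathbf x/\|\mathbf x\|_2$. ∎

*Proof of Theorem 2.* Put $\mathbf h=\hat{\mathbf x}_\lambda-\mathbf x_0$ and $\mathbf g=\lambda(\mathbf z-\mathbf h)$. By optimality in (1), $\mathbf g$ is a subgradient of the norm $F$ at $\hat{\mathbf x}_\lambda$. That is,

$$\operatorname{Re}\langle\mathbf g,\hat{\mathbf x}_\lambda\rangle=F(\hat{\mathbf x}_\lambda),\qquad|\langle\mathbf g,\mathbf p\rangle|\le F(\mathbf p)\ \text{ for all }\mathbf p.\tag{7}$$

Combining (5) and (7) gives

$$\operatorname{Re}\langle\mathbf g,\mathbf h\rangle\ge F(\hat{\mathbf x}_\lambda)-F(\mathbf x_0)\ge F(\mathbf h)-8\sqrt J\,\|\mathbf h\|_2,\tag{8}$$

$$\operatorname{Re}\langle\mathbf g,\mathbf x_0\rangle\ge F(\hat{\mathbf x}_\lambda)-F(\mathbf h)\ge F(\mathbf x_0)-8\sqrt J\,\|\mathbf h\|_2.\tag{9}$$

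(a) Suppose more generally that $\mathbf z=\mathbf u+\mathbf z'$, where the weighted Hankel matrix $\mathbf Z'$ of $\mathbf z'$ satisfies $\lambda\|\mathbf Z'\|_2\le1$. Then $\lambda|\langle\mathbf z',\mathbf h\rangle|=\lambda|\langle\mathbf Z',\mathcal R\mathbf h\rangle|\le F(\mathbf h)$. Substituting in (8) gives

$$\|\mathbf h\|_2\le\|\mathbf u\|_2+8\sqrt J/\lambda.\tag{10}$$

Part (a) is the case $\mathbf u=0$.

(b) Take $\mathbf v$ from Lemma 4. If $\|\mathbf h\|_2\le a/60$, then $\operatorname{Re}\langle\mathbf z,\mathbf v\rangle\le0$ and (9) give

$$\lambda\|\mathbf h\|_2\ge\operatorname{Re}\langle\mathbf g,\mathbf v\rangle\ge\Big(\frac{19}{40}-\frac8{60}\Big)\sqrt J>\frac{\sqrt J}3.$$

(c) For an integer $q\ge1$, let $\mathbf u$ contain the samples of $\mathbf z$ with $w_k\le q$, and let $\mathbf z'$ contain the others. Then $\mathbb E\|\mathbf u\|_2^2\le4\sigma^2q$. Put $\nu_k=2\sigma^2w_k^{-2}1_{w_k>q}$ and $d_i=\min(i+1,N+1-i)$. Since $w_{i+j}\ge d_i$, and each weight occurs at most twice, $\sum_j\nu_{i+j}\le8\sigma^2/\max(d_i,q)$. The Gaussian fourth-moment formula gives

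$$\mathbb E\|\mathbf Z'\|_2^4\le\mathbb E\operatorname{tr}\big[(\mathbf Z'\mathbf Z'^*)^2\big]=2\sum_i\Big(\sum_j\nu_{i+j}\Big)^2\le\frac{512\sigma^4}q.$$

Take $q=\lceil1024c^4/\delta\rceil$. By Markov's inequality, with probability at least $1-\delta$ we have both $\lambda\|\mathbf Z'\|_2\le1$ and $\|\mathbf u\|_2^2\le8\sigma^2q/\delta$. The claim follows from (10) and $J\ge1$. ∎

## S-III. The proof of Theorem 3

Put $L=\min(J,N)$ and $b=\sqrt{1-1/L}$. Take the Gaussian noise with $\mathbb Ez_k\bar z_l=2\sigma^2b^{|k-l|}$. Take the signal $\mathbf x_0=10\sigma\sqrt J\,\mathbf v$, with $\mathbf v$ from Theorem 2(b).

The vector $\mathbf p=(b^k)_{k=0}^{2N}$ has a positive semidefinite Hankel matrix, so

$$F(\mathbf p)=\sum_{i=0}^Nb^{2i}\le\|\mathbf p\|_2^2.$$

Since $L\le N$, we also have $\|\mathbf p\|_2^2\ge(1-e^{-2})L$.

The vector $\mathbf z-z_0\mathbf p$ is independent of $z_0$. Hence $\langle\mathbf z,\mathbf p\rangle$ is circular Gaussian with variance at least $2\sigma^2\|\mathbf p\|_2^4$, and the event $|\langle\mathbf z,\mathbf p\rangle|\ge\sigma\|\mathbf p\|_2^2$ has probability at least $e^{-1/2}$. This event is invariant under $\mathbf z\mapsto-\mathbf z$. Its intersection with $\{\operatorname{Re}\langle\mathbf z,\mathbf v\rangle\le0\}$ therefore has probability at least $e^{-1/2}/2>0.3$.

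On this intersection, consider any $\lambda>0$, and put $\mathbf h=\hat{\mathbf x}_\lambda-\mathbf x_0$.

If $\lambda\le2/\sigma$, Theorem 2(b) gives $\|\mathbf h\|_2\ge\sigma\sqrt J/6$.

If $\lambda\ge2/\sigma$, then (7) gives $|\langle\mathbf z-\mathbf h,\mathbf p\rangle|\le\sigma\|\mathbf p\|_2^2/2$. Therefore $\|\mathbf h\|_2\ge\sigma\|\mathbf p\|_2/2\ge\sigma\sqrt L/6$. ∎

## S-IV. The proof of Theorem 4

Choose $\xi$ with $\Lambda(\xi)=T$, and let $(f_j)$ be the coefficients of $e_\xi$. Let $(\eta_k)_{k\in\mathbb Z}$ be white Gaussian noise with $\mathbb E|\eta_k|^2=2\sigma^2$, and put

$$z_k=\sum_{j\ge0}f_j\eta_{k-j}.$$

This noise lies in $\mathcal N_\sigma$ because $\|f\|_2=1$. For $k\ge0$, its normalized autocovariance is

$$\gamma_k=\frac{\mathbb Ez_k\bar z_0}{2\sigma^2}=\sum_{j\ge0}\bar f_jf_{j+k}.$$

The sequence $\gamma$ is a convergent combination of backward shifts of $f$, so $\gamma\in K$. Its terms are also the Fourier coefficients of the real function $|e_\xi|^2$ at the nonnegative frequencies. By Lemma 2(b),

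$$\|\gamma\|_2^2\ge\tfrac12\int|e_\xi|^4d\mu\ge T/8.$$

By Lemma 2(a), the truncation $\boldsymbol\gamma\in\mathcal S$ satisfies $\|\boldsymbol\gamma\|_2^2\ge\frac{19}{20}\cdot\frac T8\ge\frac T9$.

The vector $\mathbf z'=\mathbf z-z_0\boldsymbol\gamma$ is independent of $z_0$. For the two signals $\mathbf x_\pm=\pm(\sigma/2)\boldsymbol\gamma$, the data are

$$\mathbf y=(z_0\pm\sigma/2)\boldsymbol\gamma+\mathbf z'.$$

The total variation distance between these two laws is at most that between the real normal laws with means $\pm\sigma/2$ and variance $\sigma^2$. The latter is at most $1/\sqrt{2\pi}<0.4$.

The two events $\|\hat{\mathbf x}-\mathbf x_\pm\|_2<(\sigma/2)\|\boldsymbol\gamma\|_2$ are disjoint. Their failure probabilities, each under its own signal, therefore sum to at least $0.6$. Under one of the two signals, the squared error is thus at least $\sigma^2\|\boldsymbol\gamma\|_2^2/4\ge\sigma^2T/36$ with probability at least $0.3$. ∎

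## S-V. The proof of Theorem 5

Call a sequence $u$ *$M$-predictable* if $(1-\varphi)u$ is a polynomial of degree less than $M$ for some $\varphi\in\Phi_M$. Each $x^{(M)}$ is $M$-predictable, and the property persists when $M$ increases.

For $\varphi\in\Phi_M$, the maximum principle gives $\frac12\le|1-\varphi|\le\frac32$ in the unit disc. The first $m$ coefficients of a product depend only on the first $m$ coefficients of its factors. Applying this to multiplication by $1-\varphi$ and by its reciprocal gives

$$\tfrac12\|u\|_{[m]}\le\|(1-\varphi)u\|_{[m]}\le\tfrac32\|u\|_{[m]},\qquad1\le m\le\infty.\tag{11}$$

**Lemma 5.** *(a) If $M\ge10T$ is even, then every $f\in K$ is $M$-predictable.*

*(b) If $u$ and $u'$ are $M$-predictable, then $\|u-u'\|_2\le9\|u-u'\|_{[2M]}$.*

The averaging in part (a) adapts the construction of reproducing filters in [10, Sec. 2.1].

*Proof.* (a) Put $m=M/2\ge5T$. By Lemma 2(a), every $f\in K$ satisfies $\sum_{k\ge m}|f_k|^2\le\frac14\|f\|_{[m]}^2$. The linear map

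$$(f_0,\dots,f_{m-1})\mapsto(f_m,\dots,f_{2m-1}),\qquad f\in K,$$

is therefore well defined and has norm at most $1/2$. Extend it by zero on the orthogonal complement of its domain to an $m\times m$ matrix $\mathbf A$. By shift invariance,

$$f_k=\sum_{j=0}^{m-1}A_{ij}f_{k-(m+i-j)}\qquad(k\ge2m-1,\ 0\le i<m).$$

Average these identities over $i$. The resulting predictor is

$$\varphi(\zeta)=\frac1m\sum_{i,j}A_{ij}\zeta^{m+i-j}.$$

Its exponents lie between $1$ and $2m-1$, and $|\varphi|\le\|\mathbf A\|_2\le1/2$ on $\mathbb T$.

(b) Let $\varphi$ and $\varphi'$ be the two predictors. Then $p=(1-\varphi)(1-\varphi')(u-u')$ is a polynomial of degree less than $2M$. By (11),

$$\|u-u'\|_2\le4\|p\|_2=4\|p\|_{[2M]}\le9\|u-u'\|_{[2M]}.\qquad∎$$

*Proof of Theorem 5.* Let $f\in K$ extend $\mathbf x_0$. Let $M$ be the power of two with $10T\le M<20T$, so that $M\le N$. Let $\varphi$ be the predictor from Lemma 5(a).

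We first show that $M$ is accepted. Put $d=y-x^{(M)}$. The coefficients of $(1-\hat\varphi)d$ vanish for $k<M$, and they equal those of $(1-\hat\varphi)y$ for $M\le k<2M$. In that range, $(1-\varphi)y$ and $(1-\varphi)z$ have the same coefficients. The minimality of $\hat\varphi$ and (11) give

$$\|d\|_{[2M]}\le2\|(1-\hat\varphi)d\|_{[2M]}\le2\|(1-\varphi)z\|_{[2M]}\le3\|z\|_{[2M]}.$$

Since $x^{(M)}-f=z-d$ on the record, Lemma 5(b) yields

$$\|x^{(M)}-f\|_2\le36\|z\|_{[2M]}\le51s\sqrt M.$$

Thus $\|d\|_{[m]}\le s\sqrt m+51s\sqrt M\le52s\sqrt m$ for $M<m\le2N+1$. For $m\le M$ we have $\|d\|_{[m]}=0$. Hence $M$ is accepted.

The selected order $\hat M$ is therefore at most $M$, and $x^{(\hat M)}$ is $M$-predictable. Lemma 5(b) and the acceptance test at $m=2M$ give

$$\|x^{(\hat M)}-f\|_2\le9\big(\|x^{(\hat M)}-y\|_{[2M]}+\|z\|_{[2M]}\big)\le477s\sqrt{2M}\le477s\sqrt{40T}.$$

Finally, the maximal ergodic inequality for the stationary sequence $|z_k|^2$ states that

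$$\mathbb P\Big(\sup_{m\ge1}\frac1m\|z\|_{[m]}^2>s^2\Big)\le\frac{\mathbb E|z_0|^2}{s^2}.$$

The right side is at most $\delta$ when $s^2=2\sigma^2/\delta$. ∎
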